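\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{rema}{Remark}
\newtheorem{coro}{Corollary}

\newcommand{\Vp}{\mathcal{V}_\mathrm{p}}
\newcommand{\Vt}{\mathcal{V}_\tau}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}
\title{Probability Distribution on Rooted Trees\\ via a Single Product Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian inference on tree-indexed models requires sums over all rooted subtrees of a base tree. Nakahara, Saito, Kamatsuka, and Matsushima proved that a node-wise recursion evaluates such a sum whenever the summand is a product of node weights. From this they deduced that their prior on rooted trees is normalized and conjugate. Their proof repeatedly decomposes a set of subtrees at its root. In this paper, we give a proof with no such decomposition and no induction on trees: we multiply together the equations that define the recursion, expand the product once, and cancel a common factor. The proof covers arbitrary real weights on any finite base tree. The formulas for the marginals, mode, expectations, and posterior then take a few lines each.
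\end{abstract}

\section{Introduction}\label{introduction}

Context trees in source coding, quadtrees in image processing, and decision trees in machine learning all specify a statistical model by a rooted subtree of a fixed base tree. A Bayesian treatment puts a prior on these subtrees. Nakahara et al.\ studied such a prior first for full trees \cite{full} and then for trees in which a node may keep any subset of its children \cite{source}.

The difficulty is that the subtrees are far too many to enumerate. The main theorem of \cite{source} resolves it in two statements: the prior has total mass one \cite[Theorem 1]{source} and, more generally, every sum of products of real node weights is given by a recursion from the leaves to the root \cite[Lemma 1]{source}. The marginals, expectations, and posterior in \cite{source} all rest on the second statement, so we prove both.

Earlier arguments for statements of this kind fall into two groups. Those in the first group are inductive. They go back at least to context tree weighting \cite{CTW}, and they include \cite{BCT, full, source}, where a tree is cut at its root into smaller trees. Papageorgiou and Kontoyiannis \cite[Proposition 3.1]{PK} gave another proof of normalization for a one-parameter prior on full trees. They identify the prior with a branching process by induction on the number of inner nodes.

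Those in the second group work with a whole tree at once. In the Galton--Watson setting of Neveu \cite{Neveu}, one can draw an offspring number at every potential node, reached or not, and read off the probability of a tree (see Le Gall \cite[Proposition 1.4]{LeGall}). This is the argument closest to ours, and it concerns weights that are already probabilities. Unnormalized weights can be turned into probabilities by a telescoping rescaling. This is known for grammars \cite{Chi, AMP}, is used for the posterior in \cite{source}, and appears for full trees in \cite[Section 3.4]{PF} and \cite[Appendix F]{Saito}.

In this paper, we merge the two devices of the second group into one calculation that replaces the induction. Neither device is ours. Our observation is that, when the equations of the recursion are multiplied over \emph{all} nodes of the base tree, each subtree contributes its own weight times a factor that is the same for every subtree. We have not seen the recursion proved in this way.

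Section \ref{sec-notations} fixes the notation, and Section \ref{sec-main} contains the complete proof of the main theorem. Section \ref{sec-properties} recovers the other theorems of \cite{source}. Section \ref{discussion} compares the proofs, and Section \ref{application} treats context trees. Sections \ref{sec-future} and \ref{sec-conclusion} give open directions and a summary.

\section{Notations used for rooted subtrees}\label{sec-notations}

The base tree $\tau_\mathrm{p}$ is any finite rooted tree, with node set $\Vp$ and root $v_\lambda$. In \cite{source}, it is the perfect $k_\mathrm{max}$-ary tree of depth $d_\mathrm{max}$. We write $\Ch(v)$ for the set of children of $v$ in $\tau_\mathrm{p}$, and $\mathcal{T}$ for the set of connected subgraphs of $\tau_\mathrm{p}$ that contain $v_\lambda$. The node set of $\tau \in \mathcal{T}$ is $\Vt$.

A \emph{pattern} at $v$ is a subset $z \subseteq \Ch(v)$. Its indicator vector is the edge spreading pattern of \cite{source}. A sum or maximum over $z$ runs over the patterns at the node in question. Empty products equal $1$ and empty sums equal $0$. A leaf of $\tau_\mathrm{p}$ has only the pattern $\emptyset$, so leaves need no separate formulas.

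The pattern of $\tau$ at $v \in \Vt$ is $z_v^\tau \coloneqq \Ch(v) \cap \Vt$. Since each node other than the root has exactly one parent, we have the disjoint union
\begin{align}
\bigsqcup_{v \in \Vt} z_v^\tau = \Vt \setminus \{ v_\lambda \}. \label{parent}
\end{align}

\section{Normalization of probability distribution on rooted subtrees}\label{sec-main}

\begin{defi}[\cite{source}]
Given a probability distribution $\theta_v$ on the patterns at each $v \in \Vp$, put
\begin{align}
p(\tau) \coloneqq \prod_{v \in \Vt} \theta_v (z_v^\tau), \qquad \tau \in \mathcal{T}.
\end{align}
\end{defi}

The two parts of the next theorem are Theorem 1 and Lemma 1 of \cite{source}, respectively.

\begin{theo}\label{main}
(i) We have $\sum_{\tau \in \mathcal{T}} p(\tau) = 1$.

(ii) For each $v \in \Vp$, let $G_v$ be any real function of the patterns at $v$. Put $F(\tau) \coloneqq \prod_{v \in \Vt} G_v(z_v^\tau)$ and, from the leaves upward,
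\begin{align}
\phi(v) \coloneqq \sum_{z} G_v(z) \prod_{u \in z} \phi(u). \label{phi}
\end{align}
Then $\sum_{\tau \in \mathcal{T}} F(\tau) = \phi(v_\lambda)$.
\end{theo}

Both parts are substitutions into one identity.

\begin{lemm}[Product expansion]\label{expansion}
For each $v \in \Vp$, let $w_v$ be a real function of the patterns at $v$, and let $s_v \coloneqq \sum_z w_v(z)$. Then
\begin{align}
\prod_{v \in \Vp} s_v = \sum_{\tau \in \mathcal{T}} \; \prod_{v \in \Vt} w_v(z_v^\tau) \prod_{v \in \Vp \setminus \Vt} s_v. \label{expand}
\end{align}
\end{lemm}

\textit{Proof:} Multiplying out the left side gives one term $\prod_{v \in \Vp} w_v(\omega_v)$ for each assignment $\omega$ of a pattern $\omega_v$ to every node $v$. Keep the edges $(v,u)$ with $u \in \omega_v$, and let $t(\omega)$ be the connected component of the root. A tree $\tau \in \mathcal{T}$ is this component exactly when all its edges are kept and no kept edge leaves it. In other words,
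\begin{align}
t(\omega) = \tau \iff \omega_v = z_v^\tau \text{ for all } v \in \Vt. \label{box}
\end{align}
The patterns outside $\Vt$ are unrestricted. Hence the terms with $t(\omega) = \tau$ add up to the summand for $\tau$ in (\ref{expand}). \hfill $\blacksquare$

\textit{Proof of Theorem \ref{main}:} For (i), take $w_v = \theta_v$, so that every $s_v$ is $1$.

For (ii), take $w_v(z) = G_v(z) \prod_{u \in z} \phi(u)$, so that $s_v = \phi(v)$. By (\ref{parent}),
\begin{align}
\prod_{v \in \Vt} w_v(z_v^\tau) = F(\tau) \prod_{v \in \Vt \setminus \{ v_\lambda \}} \phi(v). \label{inside}
\end{align}
The last product in (\ref{expand}) supplies $\phi(v)$ for every node outside $\tau$. Thus, with $D \coloneqq \prod_{v \in \Vp \setminus \{ v_\lambda \}} \phi(v)$, equation (\ref{expand}) reads
\begin{align}
\phi(v_\lambda) \, D = \sum_{\tau \in \mathcal{T}} F(\tau) \, D. \label{cancel}
\end{align}
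If all $G_v(z)$ are positive, then $D > 0$ and we cancel it. Both $\phi(v_\lambda)$ and $\sum_\tau F(\tau)$ are polynomials in the numbers $G_v(z)$. Since they agree for positive values, they agree identically. \hfill $\blacksquare$

\begin{exam}
Take the perfect binary tree of depth $2$ and $G_v \equiv 1$. Then $\phi$ is $1$ at the leaves, $4$ at the two middle nodes, and $25$ at the root. The left side of (\ref{cancel}) is $25 \cdot 4 \cdot 4$. Every subtree, whatever its shape, contributes $D = 16$ to it. Hence $|\mathcal{T}| = 25$.
\end{exam}

\begin{rema}
The cancellation costs no generality. Part (ii) is an equality of polynomials with nonnegative integer coefficients, so it holds in every commutative semiring.
\end{rema}

\section{Properties of probability distribution on rooted subtrees}\label{sec-properties}

Let $T$ be a random subtree with distribution $p$. The results below are those of \cite{source} and keep their numbers from that paper. The recursions, and hence their costs, are unchanged. The short proofs are collected in Appendix \ref{appendix}.

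\subsection{Probability of events on nodes}

For $v \in \Vp$, put $\pi_v \coloneqq \prod_{(a,b)} \sum_{z \ni b} \theta_a(z)$. The product runs over the edges on the path from $v_\lambda$ to $v$, with $a$ the parent of $b$.

\begin{theo}\label{events}
For every $v \in \Vp$ and every pattern $z$ at $v$,
\begin{align}
\Pr \{ v \in \mathcal{V}_T, \ z_v^T = z \} = \pi_v \, \theta_v(z).
\end{align}
\end{theo}

\subsection{Mode}

\begin{theo}\label{mode}
Define
\begin{align}
\psi(v) \coloneqq \max_z \, \theta_v(z) \prod_{u \in z} \psi(u). \label{psi}
\end{align}
Then $\max_\tau p(\tau) = \psi(v_\lambda)$. A tree $\tau$ is a mode if and only if $z_v^\tau$ attains the maximum in (\ref{psi}) at every $v \in \Vt$. In particular, a mode is obtained by storing a maximizer $z_v^*$ at each node and following these patterns from the root.
\end{theo}

\subsection{Expectation}

Let $f : \mathcal{T} \to \mathbb{R}$, and let each $g_v$ be a real function of the patterns at $v$.

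\begin{condi}\label{c-product}
$f(\tau) = \prod_{v \in \Vt} g_v(z_v^\tau)$ for all $\tau$.
\end{condi}

\begin{theo}\label{product}
Under Condition \ref{c-product}, $\mathbb{E}[f(T)] = \phi(v_\lambda)$, where $\phi$ is given by (\ref{phi}) with $G_v = \theta_v g_v$.
\end{theo}

\begin{condi}\label{c-sum}
$f(\tau) = \sum_{v \in \Vt} g_v(z_v^\tau)$ for all $\tau$.
\end{condi}

\begin{theo}\label{sum}
Under Condition \ref{c-sum}, $\mathbb{E}[f(T)] = \xi(v_\lambda)$, where
\begin{align}
\xi(v) \coloneqq \sum_z \theta_v(z) \Bigl( g_v(z) + \sum_{u \in z} \xi(u) \Bigr). \label{xi}
\end{align}
\end{theo}

\subsection{Shannon entropy}

\begin{coro}\label{entropy}
The entropy of $T$ is $\xi(v_\lambda)$ for the choice $g_v(z) = -\log \theta_v(z)$, where we set $g_v(z) = 0$ if $\theta_v(z) = 0$.
\end{coro}

\subsection{Conjugate prior of the parameters}

\begin{theo}\label{dirichlet}
Suppose that the $\theta_v$ at the inner nodes of $\tau_\mathrm{p}$ are independent Dirichlet vectors with parameters $\alpha_v(z) > 0$. Given $T = \tau$, they are independent Dirichlet vectors whose parameters are the same, except that $\alpha_v(z_v^\tau)$ is increased by one for each such $v$ in $\Vt$.
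\end{theo}

\subsection{Posterior distribution of the tree}

Fix an observation $x$ with $p(x) \coloneqq \sum_\tau p(x | \tau) p(\tau) > 0$.

\begin{condi}\label{c-likelihood}
There are real numbers $g_v(x,z)$ such that $p(x | \tau) = \prod_{v \in \Vt} g_v(x, z_v^\tau)$ for all $\tau$.
\end{condi}

\begin{theo}\label{posterior}
Under Condition \ref{c-likelihood}, define
\begin{align}
w_v(z) &\coloneqq \theta_v(z) \, g_v(x,z) \prod_{u \in z} q(x | u), \label{w} \\
q(x | v) &\coloneqq \sum_z w_v(z).
\end{align}
Put $\theta_v(z | x) \coloneqq w_v(z) / q(x | v)$ if $q(x | v) \neq 0$, and $\theta_v(z | x) \coloneqq \theta_v(z)$ otherwise. Then $q(x | v_\lambda) = p(x)$ and
\begin{align}
p(\tau | x) = \prod_{v \in \Vt} \theta_v(z_v^\tau | x). \label{post}
\end{align}
\end{theo}

\begin{rema}
The update in \cite{source} is undefined if $q(x | v) = 0$ at an inner node. Theorem \ref{posterior} covers this case too. If $g_v \geq 0$ for all $v$, each $\theta_v(\cdot | x)$ is a probability distribution. This can always be arranged, because replacing $g_v$ by $|g_v|$ preserves $p(x | \tau)$.
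\end{rema}

\begin{condi}\label{c-path}
Condition \ref{c-likelihood} holds, and there is a path $P$ from $v_\lambda$ to a leaf $v_\mathrm{end}$ of $\tau_\mathrm{p}$ such that $g_v(x,z) = 1$ whenever $v \notin P$ or $z$ contains a node of $P$.
\end{condi}

\begin{coro}\label{path}
Under Condition \ref{c-path}, $q(x | v) = 1$ and $\theta_v(\cdot | x) = \theta_v$ for $v \notin P$. Moreover, $q(x | v_\mathrm{end}) = g_{v_\mathrm{end}}(x, \emptyset)$. At any other $v \in P$, with child $v_\mathrm{ch} \in P$,
\begin{align}
w_v(z) =
\begin{cases}
\theta_v(z) \, g_v(x,z), & v_\mathrm{ch} \notin z, \\
\theta_v(z) \, q(x | v_\mathrm{ch}), & v_\mathrm{ch} \in z.
\end{cases}
\end{align}
Hence only the nodes of $P$ need updating.
\end{coro}

\section{Usefulness in comparison with previous proofs}\label{discussion}

The proof of the main theorem in \cite{source} introduces a family of subtrees below every node. It identifies the trees having a given root pattern with a Cartesian product of such families, factors the sum, and repeats this down to the leaves. A second induction then gives normalization. Our proof uses only the set $\mathcal{T}$ and one expansion. It never needs to interpret $\phi(v)$ at a node other than the root, since those values cancel. Its one additional ingredient is that a polynomial is determined by its values at positive arguments.

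A root decomposition can be written more tersely than in \cite{source}, but the posterior then still requires a telescoping calculation of its own. Here that calculation is (\ref{inside}), so one computation yields both the sum and the posterior. Likewise, (\ref{box}) replaces the three-case analysis behind Theorem \ref{events}. Equation (\ref{parent}) replaces the further recursive decompositions behind Theorems \ref{mode} and \ref{sum}, by the familiar verification argument of dynamic programming.

For part (i) taken alone, our proof is the argument of \cite[Proposition 1.4]{LeGall}, written algebraically and with node-dependent laws. It avoids the inductions of \cite{BCT, full, source, PK}, but we do not claim to improve on that classical argument. The gain over it is that the same expansion proves part (ii), where the weights may be unnormalized, zero, or negative. For positive weights, (\ref{inside}) is the rescaling of \cite{Chi, AMP, source, PF, Saito} with the denominators cleared.

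\section{Application}\label{application}

Consider the generalized context tree model of \cite{source}. Fix an initial context, so that each symbol of a sequence $x^n$ has a context path from $v_\lambda$ to a leaf of $\tau_\mathrm{p}$. Given $\tau$, the symbol is drawn from the categorical distribution of the last node of $\tau$ on this path. These distributions have independent Dirichlet priors.

A node $v \in \Vt$ emits exactly those symbols whose context paths visit $v$ and avoid $z_v^\tau$. Let $g_v(x^n, z)$ be the likelihood of the symbols whose paths visit $v$ and avoid $z$, integrated over the prior at $v$. By independence of the priors, Condition \ref{c-likelihood} holds. Theorem \ref{posterior} therefore gives the Bayes mixture probability of $x^n$ as $q(x^n | v_\lambda)$.

Now let $\theta_v(\emptyset) = \theta_v(\Ch(v)) = 1/2$ at every inner node $v$. Since $g_v(x^n, \Ch(v)) = 1$ at such nodes,
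\begin{align}
q(x^n | v) = \frac{1}{2} \, g_v(x^n, \emptyset) + \frac{1}{2} \prod_{u \in \Ch(v)} q(x^n | u).
\end{align}
This is the context tree weighting recursion \cite{CTW}. Its interpretation as a mixture over all full subtrees thus also follows from one product expansion.

\section{Future work}\label{sec-future}

Our argument multiplies over every node of the base tree, and so it relies on finiteness. It would be useful to know for which weights it extends directly to unbounded depth. We have also left untouched the computational problem raised in \cite{source}: a node with $k$ children requires a sum over $2^k$ patterns.

\section{Conclusion}\label{sec-conclusion}

We proved the normalization theorem and the general summation formula of \cite{source} by expanding one product over the nodes of the base tree. The proof uses two facts about trees: an assignment of patterns determines one root component, and each node other than the root has one parent. The same facts give the marginals, mode, expectations, and posterior.

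\appendices

\section{}\label{appendix}

\subsection{Proof of Theorem \ref{events}}

Draw the patterns $\omega_u \sim \theta_u$ independently for all $u \in \Vp$. By (\ref{box}), $t(\omega)$ has distribution $p$, so we may take $T = t(\omega)$. The event in question says that $\omega_v = z$ and that $b \in \omega_a$ for each edge $(a,b)$ on the path to $v$. These conditions concern distinct coordinates of $\omega$, so their probabilities multiply. \hfill $\blacksquare$

\subsection{Proof of Theorem \ref{mode}}

Each $\theta_v$ takes a positive value, so (\ref{psi}) produces only positive numbers. By (\ref{parent}),
\begin{align}
\frac{p(\tau)}{\psi(v_\lambda)} = \prod_{v \in \Vt} \frac{\theta_v(z_v^\tau) \prod_{u \in z_v^\tau} \psi(u)}{\psi(v)}.
\end{align}
Every factor lies in $[0,1]$, and it equals $1$ exactly when $z_v^\tau$ is a maximizer in (\ref{psi}). By (\ref{box}), all factors equal $1$ for the tree $t(\omega)$ with $\omega_v = z_v^*$. \hfill $\blacksquare$

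\subsection{Proof of Theorem \ref{product}}

With $G_v = \theta_v g_v$, we have $F(\tau) = p(\tau) f(\tau)$. Apply Theorem \ref{main}(ii). \hfill $\blacksquare$

\subsection{Proof of Theorem \ref{sum} and Corollary \ref{entropy}}

Put $\delta_v(z) \coloneqq g_v(z) + \sum_{u \in z} \xi(u) - \xi(v)$. By (\ref{parent}), $f(\tau) = \xi(v_\lambda) + \sum_{v \in \Vt} \delta_v(z_v^\tau)$. Theorem \ref{events} then gives
\begin{align}
\mathbb{E}[f(T)] = \xi(v_\lambda) + \sum_{v \in \Vp} \pi_v \sum_z \theta_v(z) \delta_v(z),
\end{align}
and every inner sum is zero by (\ref{xi}). For the choice of $g_v$ in Corollary \ref{entropy}, $f(\tau) = -\log p(\tau)$ whenever $p(\tau) > 0$, so $\mathbb{E}[f(T)]$ is the entropy. \hfill $\blacksquare$

\subsection{Proof of Theorem \ref{dirichlet}}

No sum over trees is involved, and we argue as in \cite{source}. The prior density is proportional to $\prod_{v,z} \theta_v(z)^{\alpha_v(z)-1}$. Multiplying by $p(\tau)$ raises the exponent of $\theta_v(z_v^\tau)$ by one for each $v \in \Vt$. \hfill $\blacksquare$

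\subsection{Proof of Theorem \ref{posterior}}

Take $G_v(z) = \theta_v(z) g_v(x,z)$. Then $F(\tau) = p(\tau) p(x | \tau)$ and $\phi(v) = q(x | v)$, so Theorem \ref{main}(ii) gives $q(x | v_\lambda) = p(x) > 0$. Let $r(\tau)$ be the right side of (\ref{post}). If $\phi$ has no zero on $\Vt$, dividing (\ref{inside}) by $\prod_{v \in \Vt} \phi(v)$ gives
\begin{align}
r(\tau) = F(\tau) / \phi(v_\lambda) = p(\tau | x).
\end{align}

For any other $\tau$, choose a zero of $\phi$ in $\Vt$ of least depth. It is not the root, and its parent $v$ has $\phi(v) \neq 0$ and $w_v(z_v^\tau) = 0$. Hence $r(\tau) = 0$. Since each $\theta_v(\cdot | x)$ sums to one, Lemma \ref{expansion} gives $\sum_\tau r(\tau) = 1$. The trees of the first kind therefore carry all the posterior mass, and $p(\tau | x) = 0 = r(\tau)$ for the others. \hfill $\blacksquare$

\subsection{Proof of Corollary \ref{path}}

If $v \notin P$, then no descendant of $v$ lies on $P$. Thus $g_u(x, \cdot) \equiv 1$ on the tree formed by $v$ and its descendants. Applying both parts of Theorem \ref{main} to this base tree gives $q(x | v) = 1$. Substituting these values into (\ref{w}) gives the remaining assertions. \hfill $\blacksquare$

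\end{document}
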